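# Counting Ranking Groups without Recognizing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that sort items into ranking groups of equal ability obtain the number of groups by recovering every membership. We ask how many pairwise comparisons are needed when only the number is wanted. In the dynamic Bradley–Terry model with $n$ items and at most $B$ groups, $o(n)$ random comparisons always suffice, although almost no item is then compared at all. For generic time-varying abilities the threshold is $n^{1/2}$, whatever $B$ is. Constant abilities are harder, and our main result gives their generic threshold exactly for every $B$. It is $n^{1-1/k_B}$, where $k_B$ is the least $k$ such that at least $2B-3$ binary Lyndon words of length between $2$ and $k+1$ have an even number of ones. Thus $k_B=\log_2B+\log_2\log_2B+O(1)$, whereas the classical moment method has $2B-2$ in its place. The proof shows that Bradley–Terry probabilities on trees obey the relations of a shuffle algebra, and determines how many of them are independent. We also determine the threshold for estimating the group abilities, exactly for generic moving abilities and within one unit of $k$ for constant ones.

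## 1 Introduction

Pairwise comparisons underlie rankings in sport, consumer research and the evaluation of language models. The Bradley–Terry (BT) model (Bradley and Terry, 1952) explains them by one positive score per item. When many scores coincide, a short list of ranking groups describes the population better than a full ranking does.

Lu, Shi and Tian (2025) studied ranking groups whose members share a score trajectory. They recover the groups by a penalized spectral method, and they locate changes of the grouping by a criterion that penalizes the number of groups on each interval. This number is useful in its own right. It says how stratified the population is. It also reveals a regrouping, since two adjacent intervals carry different partitions exactly when their union has more groups than at least one of them.

In their method the number is read off the estimated partition. Their consistency conditions are $Mh\to\infty$ and $nMh^5\to0$, with $M$ comparisons per pair and bandwidth $h$, which call for more than $n^{9/4}$ comparisons. Any method that places every item must at least observe every item. This suggests two questions:

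- How many comparisons are needed to count the groups, if we do not ask who belongs to which?
- Does the movement of the abilities make counting harder or easier?

Earlier methods for BT groups, such as those of Masarotto and Varin (2012) and Santi and Friel (2025), also infer the number together with the memberships. Diel, Le Corff and Lerasle (2020) estimate the distribution of the scores from a few games for every item.

The closest work concerns moments of mixtures and networks. Lindsay (1989) counts mixture components by the rank of a Hankel matrix. Vandermeulen and Scott (2019) identify $B$ components from $2B-1$ repeated observations, or from three if the components are linearly independent. Allman, Matias and Rhodes (2009) show that logarithmically many variables generically identify a latent class model in which each variable has its own parameters. Bickel, Chen and Levina (2011) identify a block model with known $B$ from trees with up to $B(2B-1)$ edges, when the average degree is bounded away from zero. Grzesik, Král' and Pikhurko (2023) use general subgraphs with $2B+1$ vertices when the blocks have distinct degrees. These results do not say how much information trees carry in a model with only one score per group.

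Our contributions are the following.

- **An exact threshold for every number of groups.** Generic constant abilities can be counted if and only if the number of comparisons is much larger than $n^{1-1/k_B}$. For a hundred groups this is $n^{9/10}$, against $n^{197/198}$ for the Hankel method.
- **The algebra of BT probabilities on trees.** We find the number of independent tree probabilities for every tree size and every $B$. It grows like $2^k/k$, exponentially more slowly than the number of trees.
- **A benefit of time variation.** Generic moving abilities can be counted at $n^{1/2}$ and estimated at $n^{2/3}$, and both orders are necessary. This part adapts known mixture techniques.
- **Ranking the groups without their members.** Trees of logarithmic size also determine the proportions and scores of generic constant groups.

**Notations.** We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $\langle f,g\rangle=\int_0^1fg$. Limits are taken as $n\to\infty$ with the groups fixed. The *generic rank* of a matrix of rational functions is its largest rank, which is attained off a proper algebraic subset. The rank of a map is that of its Jacobian.

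## 2 Ranking Group Counting

### 2.1 Dynamic Bradley–Terry Model with Groups

A *configuration* consists of finitely many proportions $r_j>0$ with sum one and distinct continuous trajectories $\pi_j:[0,1]\to(0,\infty)$, normalized by $\sum_j\pi_j(t)=1$. The $n$ items receive independent hidden labels $z_i$ with law $r$.

Each pair is compared independently with a known probability $q=q_n$, at an observed uniform time. The expected number of comparisons is $K=q\binom n2$. At time $t$, group $j$ beats group $l$ with probability

$$p_{jl}(t)=p(\pi_j(t),\pi_l(t)),\qquad p(x,y)=\frac{x}{x+y}.$$

The *net win rate* of group $j$ is $m_j(t)=\sum_lr_l(2p_{jl}(t)-1)$. These curves are distinct, since $p$ is strictly increasing in $x$, and they satisfy $\sum_jr_jm_j=0$.

A configuration with $B$ constant scores $\pi_1<\dots<\pi_B$ is written as the measure $\mu=\sum_jr_j\delta_{\pi_j}$. Such configurations form an open convex set $\mathcal M_B$ of dimension $2B-2$. "Almost every" refers to Lebesgue measure on it, and on $\mathcal M_1$ it refers to the single point.

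### 2.2 Tree Moments

For an oriented tree $F$ with a function $u_e$, $|u_e|\le2$, on each edge, define the *tree moment*

$$\tau_{F,u}=\mathbb E\prod_{e=(v\to v')}\langle p_{z_vz_{v'}},u_e\rangle ,$$

where the vertices have independent labels. Let $A_{ii'}=1$ if $i$ met and beat $i'$, at time $t_{ii'}$, and let $A_{ii'}=0$ otherwise. The estimator $\hat\tau_{F,u}$ is the average of

$$\prod_{e=(v\to v')}q^{-1}A_{i_vi_{v'}}\,u_e(t_{i_vi_{v'}})$$

over all injections $v\mapsto i_v$ into the items. For trees with at most $k$ edges, its error is at most of order

$$\epsilon_k=\big(n^{-1}+n^{k-1}K^{-k}\big)^{1/2},$$

which tends to zero exactly when $K\gg n^{1-1/k}$. Signed sums over the orientations of a star give the moments $\sum_jr_j\prod_e\langle m_j,u_e\rangle$.

For constant abilities we take $u_e\equiv1$. We write $\Phi_k(\mu)$ for the vector of moments of all oriented trees with at most $k$ edges, and $\hat\Phi_k$ for its estimator.

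### 2.3 Estimators of the Number of Groups

Let $B\ge2$ bound the number of groups. Draw independent copies $u_1,\dots,u_{B-1}$ of $\sum_{s\ge0}2^{-s}U_st^s$, where the $U_s$ are independent and uniform on $[-1,1]$. Put

$$\mathbf x_j=(1,\langle m_j,u_1\rangle,\dots,\langle m_j,u_{B-1}\rangle)^\top,$$

$$\Sigma=\sum_jr_j\mathbf x_j\mathbf x_j^\top,\qquad H=\Big(\sum_jr_j\langle m_j,u_1\rangle^{s+s'}\Big)_{0\le s,s'<B}.$$

Both matrices are estimated from stars. We use three rules.

- The *covariance rule* counts the singular values of $\hat\Sigma$ above $\sqrt{\epsilon_2}$.
- The *Hankel rule* counts the singular values of $\hat H$ above $\sqrt{\epsilon_{2B-2}}$.
- The *tree rule of order $k$*, for constant abilities, returns the least $j\le B$ with $\operatorname{dist}(\hat\Phi_k,\Phi_k(\mathcal M_j))\le\sqrt{\epsilon_k}$, or $B$ if there is none.

## 3 Statistical Learning Theory

### 3.1 Thresholds for Moving Abilities

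**Assumption A.1.** Up to a scalar, $\sum_jr_jm_j=0$ is the only linear relation among the curves $m_j$.

**Theorem 1.** *Let $B\ge2$.*

*(a) If $K\gg n^{1-1/(2B-2)}$, the Hankel rule is consistent at every configuration with at most $B$ groups.*

*(b) Some estimator of the number of groups is consistent at all such configurations satisfying A.1 if and only if $K\gg n^{1/2}$. The covariance rule attains this threshold.*

*(c) For the configurations with exactly $B$ groups that satisfy A.1, the proportions and trajectories can be estimated consistently, in $L_2$ and up to relabelling, if and only if $K\gg n^{2/3}$.*

**Remark 1.** Almost all linear trends satisfy A.1. If $\pi_j(t)\propto e^{\alpha_j+\beta_jt}$, then

$$\sum_jc_jr_jm_j(t)=\sum_{j<l}(c_j-c_l)r_jr_l\tanh\frac{\alpha_j-\alpha_l+(\beta_j-\beta_l)t}{2}.$$

For almost all $(\alpha,\beta)$ the summands have their complex poles on distinct vertical lines. The sum then vanishes only for constant $c$. In contrast, A.1 fails for constant abilities whenever there are three or more groups.

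### 3.2 Number of Independent Tree Moments

A binary Lyndon word is a word in $0,1$ that is strictly smaller than all its other rotations. Let $N_s$ count those of length $s$ with an even number of ones. With $\operatorname{mob}$ the Möbius function,

$$N_s=\frac1{2s}\sum_{d\mid s}\gcd(d,2)\operatorname{mob}(d)\,2^{s/d}.$$

Put $D_k=\sum_{s=2}^{k+1}N_s$, so that $D_k\sim2^{k+1}/k$.

**Theorem 2.** *For all $k,B\ge1$, the generic rank of $\Phi_k$ on $\mathcal M_B$ is $\min\{2B-2,\,D_k\}$.*

**Remark 2.** The upper bound $D_k$ comes from identities special to the BT model. We show that the tree moments are equivalent to a single element of a free nilpotent group on two generators, fixed by the exchange of the generators. The lower bound says that each new group adds two dimensions until all $D_k$ are used.

**Remark 3.** Several ideas in the proof come from elsewhere. The group element is analogous to the signature of a path (see Améndola, Friz and Sturmfels, 2019). Encoding iterated transforms with kernel $1/(x+y)$ by their singularities resembles the treatment of Cauchy biorthogonal polynomials by Bertola, Gekhtman and Szmigielski (2010). Adding one group at a time follows Terracini's method for secant varieties. Lyndon words over a different alphabet count the independent densities of unrestricted tournaments (Král', Lamaison, Prorok and Shu, 2023).

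### 3.3 Thresholds for Constant Abilities

Define

$$k_B=\min\{k:D_k\ge2B-3\},\qquad k'_B=\min\{k:D_k\ge2B-2\}.$$

Both equal $\log_2B+\log_2\log_2B+O(1)$.

**Theorem 3.** *Let $B\ge2$. Some estimator of the number of groups is consistent at almost every point of each of $\mathcal M_1,\dots,\mathcal M_B$ if and only if*

$$K\gg n^{1-1/k_B}.$$

*The tree rule of order $k_B$ attains this threshold. If the condition fails, every estimator that is consistent almost everywhere on $\mathcal M_B$ is inconsistent almost everywhere on $\mathcal M_{B-1}$.*

**Theorem 4.** *Let $B\ge2$. Consistent estimation of $\mu$ at almost every point of $\mathcal M_B$ requires $K\gg n^{1-1/k'_B}$, and it is possible if $K\gg n^{1-1/(k'_B+1)}$.*

**Remark 4.** All these thresholds are $o(n)$. Just above them, a fraction $1-o(1)$ of the items is never compared, so no method labels the items asymptotically better than by guessing the largest group. The sizes and the ranking of the groups can nevertheless be learned.

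## 4 Numerical Illustrations

The table shows how many constant groups can be counted when $K\gg n^{1-1/k}$. Its first row counts the unlabelled trees with $2$ to $k$ edges that are not symmetric about an edge. This is the number of moments that remain if one uses only $p(x,y)+p(y,x)=1$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Trees | 1 | 2 | 5 | 9 | 20 | 39 | 86 | 183 | 418 |
| $D_k$ | 1 | 2 | 5 | 9 | 18 | 32 | 60 | 108 | 201 |
| Largest $B$, Theorem 3 | 2 | 2 | 4 | 6 | 10 | 17 | 31 | 55 | 102 |
| Largest $B$, Theorem 1(a) | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 5 | 6 |

Counting trees would therefore predict the wrong exponent for the first time at $B=11$.

To see one of the responsible identities, let $Cf(x)=\int p(x,y)f(y)\,d\mu(y)$ and $h=C1$. The proof of Lemma 2 gives, for every $\mu$,

$$(Ch)^2+C(h\cdot Ch)=h\cdot C(h^2)+C^3h,$$

because both sides equal $3Y_{baba}+4Y_{bbaa}+2Y_{abba}$ in the notation used there. As a check by hand, for the scores $1,2,3$ with weight $60$ each, both sides equal $72{,}157{,}130$ at $x=1$.

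## 5 Conclusion

Ranking groups can be counted long before their members can be identified. Time variation helps, since generic moving abilities need only items that play twice. Constant abilities need larger trees of comparisons, and a count of Lyndon words says exactly how large.

The results are pointwise limits for a fixed number of exactly homogeneous groups. They do not control the constants, which deteriorate as groups approach one another. Two exponents remain open. For counting at every configuration, exceptional ones included, we only place the required tree size between $k_B$ and $2B-2$. For estimating constant abilities, Theorem 4 leaves a gap of one edge.

## Appendix A Technical Proofs

### A.1 Proof of Theorem 1

We first state the link between tree moments and the data.

**Lemma 1.** *(a) If $F$ has at most $k$ edges, then $\hat\tau_{F,u}$ is unbiased with variance $O(\epsilon_k^2)$, uniformly in $u$.*

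*(b) Let $k\ge2$, and let two configurations have the same moments for all trees with fewer than $k$ edges. Unless $K\gg n^{1-1/k}$, no test between them has both error probabilities tending to zero.*

For a nonzero continuous $g$ we have $\langle g,u_s\rangle\ne0$ almost surely, because some moment of $g$ is nonzero. Hence the numbers $\langle m_j,u_1\rangle$ are almost surely distinct. By Vandermonde's determinant, the rank of $H$ is the number of groups. Lemma 1(a) now gives (a).

Applying the same observation successively, $g\mapsto(\langle g,u_s\rangle)_{s<B}$ is almost surely injective on the span of the $m_j$, whose dimension is less than $B$. A relation $\sum c_j\mathbf x_j=0$ therefore gives $\sum c_jm_j=0$ and $\sum c_j=0$. Under A.1 this forces $c=0$. So the rank of $\Sigma$ is the number of groups, which gives sufficiency in (b). Necessity follows from Lemma 1(b), since the one-edge moment is $\frac12\int u$ for every configuration.

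For (c), fix $t$ and consider the map $(r,\pi)\mapsto(r,(r_jm_j)_j)$. Its second component has coordinate sum zero and is the gradient in $\log\pi$ of

$$2\sum_{j<l}r_jr_l\log\cosh\frac{\log\pi_j-\log\pi_l}{2}.$$

The Hessian is the Laplacian of a complete graph with positive weights. The map is thus a diffeomorphism onto a relatively open set, and $\pi(t)$ is a continuous function of $(r,m(t))$.

*Sufficiency.* We use the eigenvector method of Anandkumar, Hsu and Kakade (2012). Stars with at most three edges estimate $\Sigma'=\sum_jr_j\langle m_j,u_1\rangle\mathbf x_j\mathbf x_j^\top$. The matrix $\Sigma'\Sigma^{-1}$ has simple eigenvalues and eigenvectors $\mathbf x_j$, normalized by their first coordinate. This gives consistent estimates of the $\mathbf x_j$, and then of $r$ from the first column of $\Sigma$.

Stars with at most two edges estimate the cosine coefficients of the vector function $\sum_jr_j\mathbf x_jm_j$. Keeping the first $\lceil1/\epsilon_3\rceil$ coefficients gives total variance $O(\epsilon_3)$ and vanishing bias. Solving for the $m_j$ gives $L_2$-consistent estimates. The resulting estimates of $\pi$, set to $1/B$ where undefined, converge in measure and are bounded. They therefore converge in $L_2$.

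*Necessity.* Trees with at most two edges are stars, and their moments depend only on $\sum_jr_jm_j\otimes m_j$. Choose proportions $r'$ near $r$ that are not a permutation of $r$. Choose an orthogonal matrix $O$ near the identity with $O\sqrt r=\sqrt{r'}$, and define

$$\sqrt{r'_j}\,m'_j=\sum_lO_{jl}\sqrt{r_l}\,m_l .$$

Then $\sum r'_jm'_j=0$, and neither the span nor the second moment has changed. By the openness above and the compactness of $[0,1]$, the pair $(r',m')$ comes from a configuration satisfying A.1. Apply Lemma 1(b) with $k=3$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal A$ be the algebra of real noncommutative polynomials in $a,b$, modulo words of length greater than $k+1$. Let $\mathfrak L$ be the Lie subalgebra generated by $a,b$. A bar exchanges the two letters. We write $\operatorname{sym}X=X+\bar X$, and a superscript $+$ denotes the part fixed by the bar. For a word $w=w_1\cdots w_s$, put $\operatorname{ad}_w=\operatorname{ad}_{w_1}\cdots\operatorname{ad}_{w_s}$.

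The Lyndon words in the generators $a+b$ and $a-b$ index a basis of $\mathfrak L$ (Reutenauer, 1993, Chapter 5). The bar changes the sign of the second generator, so

$$\ell:=\dim\mathfrak L^+=D_k+1 .$$

Let $W$ be the span of the words that do not end in $b$, including the empty word. Let $W_J$ be the span of those of length at most $J$. Every nonempty word in $W$ is uniquely $\bar wa^d$ with $w\in W$ and $d\ge1$.

In this proof $\mu=\sum r_j\delta_{\pi_j}$ has arbitrary weights $r_j\ge0$ and distinct positive atoms. Tree moments are the corresponding integrals against $\mu$.

**Lemma 2.** *There is a rational $\mathcal A$-valued function $Y(x)=\sum_wY_w(x)w$, with $Y_\emptyset=1$, that has the following properties.*

*(a) The element $S=Y(\infty)$ lies in $\exp\mathfrak L^+$ and has linear part $(\sum r_j)(a+b)$. The pair $(\sum r_j,\Phi_k)$ and $S$ are polynomial functions of each other, by polynomials that do not depend on $B$.*

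*(b) For $w\in W$, the function $Y_w$ is polynomial in $r$, rational in $(x,\pi)$, and unaffected by atoms of weight zero. Its only poles in $x$ are at the points $-\pi_j$. For $d\ge1$, as $x\to-\pi_j$,*

$$Y_{\bar wa^d}(x)=\frac{Y_w(\pi_j)}{d!}\big(r_jp(x,\pi_j)\big)^d+O(|x+\pi_j|^{1-d}).\tag{1}$$

*(c) With $\gamma(x)=\sum_{w\in W_k}Y_w(x)\operatorname{sym}(\operatorname{ad}_wb)$, summed over words,*

$$\partial_{r_j}S=\gamma(\pi_j)S,\qquad \partial_{\pi_j}S=r_j\gamma'(\pi_j)S .$$

**Step 1: reduction to the span of $\gamma$.** Let $R(B)$ be the generic rank of $S$ in the $2B$ variables $(r,\pi)$. Tree moments are homogeneous in $r$ and invariant under a common scaling of the scores. By Lemma 2(a), the theorem is therefore equivalent to $R(B)=\min\{2B-1,\ell\}$, and the inequality "$\le$" holds. Clearly $R(1)=1$.

Let $\phi(B)$ be the generic dimension of the span of $\gamma((0,\infty))$. We claim that

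$$R(B+1)\ge\min\{R(B)+2,\ \phi(B)\}.$$

Take a generic $\mu$ with $B$ atoms, and let $T$ be the span of all $\gamma(\pi_j)$ and $\gamma'(\pi_j)$. By Lemma 2(c), $\dim T=R(B)$. Modulo $T$, the curve $\gamma$ spans $\phi(B)-R(B)$ dimensions. If this number is one, some $\gamma(y)$ lies outside $T$. If it is at least two, some $\gamma(y)$ and $\gamma'(y)$ are independent modulo $T$, since otherwise the analytic curve would have constant direction. Add an atom at such a $y$ with weight zero. The rank of these $2B+2$ vectors does not drop when the weight becomes small and positive, which proves the claim.

By induction on $B$, it remains to show that

$$\phi(B)\ge\min\{2B+1,\ell\}\qquad(B\ge1).\tag{2}$$

**Step 2: ranks of spaces of words.** Extend $w\mapsto Y_w$ linearly. For a subspace $V\subset W$, let $\phi_B(V)$ and $\rho_B(V)$ be the generic dimensions of

$$\{Y_P:P\in V\}\qquad\text{and}\qquad\{(Y_P(\pi_j))_{j\le B}:P\in V\}.$$

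The *type* of a word in $W$ is its sequence of run lengths, read from the right. Thus $\bar wa^d$ has type $(d,\text{type of }w)$. Order types lexicographically, with a proper initial segment counting as smaller. Let $L(V)$ be the set of largest types of the nonzero elements of $V$, so that $|L(V)|=\dim V$.

For $d\ge1$, let $V_d$ be the space of all $Q\in W$ such that $V$ contains $\bar Qa^d$ plus a combination of words ending in fewer than $d$ letters $a$. Then $L(V_d)=\{c:(d,c)\in L(V)\}$. Put $\iota(V)=1$ if $V$ contains the empty word and $\iota(V)=0$ otherwise. Then $\dim V=\iota(V)+\sum_d\dim V_d$.

Filter the functions $Y_P$ by the largest order of their poles. By (1), the quotient of order $d$ has dimension at least $\rho_B(V_d)$. Hence

$$\phi_B(V)\ge\iota(V)+\sum_{d\ge1}\rho_B(V_d).\tag{3}$$

**Lemma 3.** *Let $V\subset W_J$. Then $\rho_B(V)=\min\{\dim V,B\}$ for all $B$ under either of the following conditions.*

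*(a) $L(V)$ contains every initial segment of each of its elements.*

*(b) $L(V)$ contains the empty type and all types $(1,\dots,1)$ and $(2,1,\dots,1)$ with sum at most $J$.*

**Step 3: the coordinates of $\gamma$.** For a linear functional $\xi$ on $\mathfrak L^+$, we have $\xi(\gamma)=Y_{P_\xi}$, where

$$P_\xi=\sum_{w\in W_k}\xi(\operatorname{sym}\operatorname{ad}_wb)\,w .$$

The elements $\operatorname{ad}_wb$ together with $a$ span $\mathfrak L$, and $\operatorname{sym}a=\operatorname{sym}b$. So $\xi\mapsto P_\xi$ is injective. Its image $\Lambda$ has dimension $\ell$, and $\phi(B)=\phi_B(\Lambda)$. Write $\ell_d=\dim\Lambda_d$.

**Lemma 4.** *We have $\iota(\Lambda)=1$, $\ell_1=0$ and $\ell_k\le1$. Moreover:*

*(a) $\Lambda_2$ satisfies condition (a) of Lemma 3.*

*(b) For $3\le d\le k$, $\Lambda_d$ satisfies condition (b) of Lemma 3 with $J=k-d$.*

*(c) For $2\le d<k$, we have $\ell_d\le2\ell_{d+1}$.*

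By (3) and Lemmas 3 and 4,

$$\phi(B)\ge1+\sum_{d=2}^k\min\{\ell_d,B\}.$$

If every $\ell_d\le B$, the right side is $\ell$. Otherwise choose $d$ with $\ell_d>B$. Lemma 4(c) and $\ell_k\le1$ give, by downward induction, $\ell_d\le1+\sum_{e>d}\ell_e$. So the terms with $e>d$ contribute at least $B$, and the term $d$ contributes $B$. This proves (2). ∎

### A.3 Proof of Theorem 3

Let $k=k_B$.

*Sufficiency.* For $2\le j\le B$, Theorem 2 shows that $\Phi_k$ has generic rank at least $2j-3$ on $\mathcal M_j$. The images of $\mathcal M_1,\dots,\mathcal M_{j-1}$ lie in an algebraic set of dimension at most $2j-4$. Its preimage in $\mathcal M_j$ is therefore a proper algebraic subset. Off that subset, $\Phi_k(\mu)$ has positive distance from all the smaller models. Since $\hat\Phi_k-\Phi_k(\mu)=O_p(\epsilon_k)$ and $\epsilon_k\to0$, the tree rule returns $j$ with probability tending to one. The case $j=1$ is immediate.

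*Necessity.* Use Lemma 2 with $k-1$ in place of $k$, and put $\sigma=\log S$. On probability measures, $\sigma$ determines $\Phi_{k-1}$ and takes values in an affine space of dimension $D_{k-1}\le2B-4$. If $B=2$, this space is a point and Lemma 1(b) concludes. Suppose $B\ge3$. By Theorem 2, $\sigma$ is a submersion at almost every point of both $\mathcal M_{B-1}$ and $\mathcal M_B$. Call these points regular.

Let $\mathcal O$ be the image of the regular points of $\mathcal M_B$. If $\mu\in\mathcal M_{B-1}$ is regular, add a new group of small proportion. By the implicit function theorem, the old parameters can be adjusted so that $\sigma$ is unchanged. The resulting point is regular, so $\sigma(\mu)\in\mathcal O$.

Suppose an estimator is consistent on a set $\mathcal G\subset\mathcal M_B$ of full measure, which we may take to be a countable union of compact sets. Then $\mathcal O\setminus\sigma(\mathcal G)$ is null, since otherwise its preimage in $\mathcal M_B$ would have positive measure. Preimages of null sets under a submersion are null. Hence almost every $\mu\in\mathcal M_{B-1}$ has the same $\Phi_{k-1}$ as some point of $\mathcal G$. By Lemma 1(b), the estimator is inconsistent at $\mu$ unless $K\gg n^{1-1/k}$. ∎

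### A.4 Proof of Theorem 4

Let $k=k'_B$.

*Necessity.* The generic rank of $\Phi_{k-1}$ is less than $2B-2$. By the constant rank theorem and Fubini's theorem, every set of full measure contains two distinct points with the same $\Phi_{k-1}$. Apply Lemma 1(b).

*Sufficiency.* We show that almost every $\mu$ is the only point of $\mathcal M_B$ with its value of $\Phi_{k+1}$.

Put $\lambda_j=(\pi_B-\pi_j)/(\pi_B+\pi_j)$ for $j<B$. Let $Z$ be the set where $\Phi_k$ is not an immersion or the $\lambda_j$ are linearly dependent over $\mathbb Q$. By Theorem 2, $Z$ is a countable union of proper algebraic subsets. The Zariski closure $X$ of $\Phi_{k+1}(\mathcal M_B)$ is irreducible of dimension $2B-2$. Its singular locus and $\Phi_{k+1}(Z)$ lie in countably many algebraic sets of smaller dimension. For almost every $\mu$, the point $\Phi_{k+1}(\mu)$ avoids them.

Fix such a $\mu$, and suppose $\Phi_{k+1}(\nu)=\Phi_{k+1}(\mu)$. Neither point is in $Z$, and near each of them $\Phi_{k+1}$ is a diffeomorphism onto an open subset of $X$. So there is a local diffeomorphism $\chi$ with $\chi(\mu)=\nu$ and $\Phi_{k+1}\circ\chi=\Phi_{k+1}$.

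Consider the replicator flow $\dot r_j=r_jm_j$, $\dot\pi_j=0$ on $\mathcal M_B$. Along it,

$$\dot\tau_F=\sum_{v\in F}(2\tau_{F+v}-\tau_F),$$

where $F+v$ has an extra leaf beaten by $v$. The derivative of $\Phi_k$ along the flow is thus a function of $\Phi_{k+1}$. Since $\Phi_k$ is an immersion near both points, $\chi$ preserves the vector field. The variance $Q=\sum_jr_jm_j^2$ is a function of $\Phi_2$. Hence $Q(\mu_s)=Q(\nu_s)$ for small flow times $s$, and by analyticity for all $s\ge0$.

We now recover $\mu$ from $s\mapsto Q(\mu_s)$, by Poincaré's method of linearization. For $j<B$, the difference $m_B-m_j$ is bounded below by a positive constant, so $r_j(s)\to0$. In the coordinates $r=(r_j)_{j<B}$,

$$m_j=-\lambda_j+O(|r|),\qquad Q=\sum_{j<B}\lambda_j^2r_j+O(|r|^2).$$

The flow contracts a complex neighbourhood of $0$ exponentially. Therefore

$$\zeta_j=r_j\exp\int_0^\infty\big(m_j(r(s))+\lambda_j\big)\,ds$$

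defines analytic coordinates near $0$ that are tangent to the identity and satisfy $\dot\zeta_j=-\lambda_j\zeta_j$. For large $s$ we have $\zeta_j=c_je^{-\lambda_js}$ with $c_j>0$.

It follows that, for large $s$, $Q(\mu_s)$ is an absolutely convergent series in the functions $e^{-s\,\alpha\cdot\lambda}$, where $\alpha$ runs over the nonzero vectors of nonnegative integers. The exponents are distinct and tend to infinity, so the function determines the terms of this series. The coefficient of $e^{-\lambda_js}$ is $\lambda_j^2c_j\ne0$. The $\lambda_j$ are thus the minimal generators of the semigroup generated by the exponents that occur, and their coefficients give the $c_j$. This determines the scores and the trajectory of the flow. The same argument applies to $\nu$, so $\nu=\mu$.

To estimate $\mu$, exhaust $\mathcal M_B$ by increasing compact sets. Take the first one containing a point whose $\Phi_{k+1}$ is within $\sqrt{\epsilon_{k+1}}$ of $\hat\Phi_{k+1}$, and return such a point. With probability tending to one, it lies in the first set that contains $\mu$. Compactness and uniqueness give consistency. ∎

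### A.5 Proof of Lemma 1

(a) Unbiasedness is immediate. Terms on disjoint sets of items are independent. Two terms that share $v\ge1$ items and $e$ pairs have covariance $O(q^{-e})$, and $e\le\min\{v-1,k\}$. They form a fraction $O(n^{-v})$ of all pairs of terms. Finally, $n^{-v}q^{-e}\le n^{-1}(nq)^{-e}=O(\epsilon_k^2)$.

(b) Along a subsequence, $q^kn^{k+1}=O(1)$. By Harris's inequality for decreasing events, the comparison graph contains no tree with $k$ edges with probability at least $(1-q^k)^{O(n^{k+1})}$, which is bounded away from zero. It contains a cycle with probability at most $\sum_{s\ge3}(nq)^s=o(1)$. So, with probability bounded away from zero, every component is a tree with fewer than $k$ edges.

The law of the graph does not depend on the configuration. Given such a graph, the data on different components are independent, and their laws are determined by the common moments. The total variation distance is therefore bounded away from one. ∎

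### A.6 Proof of Lemma 2

Let $Cf(x)=\int p(x,y)f(y)\,d\mu(y)$ and $h=C1$. Define $Y$ by these conditions:

- $Y$ is rational and finite at infinity, its only poles are among the points $\pm\pi_j$, and $Y(0)=1$;
- $Y(x)e^{-h(x)a}$ is regular at each $-\pi_j$;
- $Y(x)e^{-h(-x)b}$ is regular at each $\pi_j$.

The last two conditions prescribe the principal parts of each homogeneous component in terms of the components of lower degree. So $Y$ exists and is unique. It is polynomial in $r$, rational in $(x,\pi)$, and unaffected by atoms of weight zero.

The function $\bar Y(-x)$ satisfies the same conditions, so $\bar Y(-x)=Y(x)$. Let $\Delta$ be the coproduct with $\Delta c=c\otimes1+1\otimes c$ for $c=a,b$, truncated at total degree $k+1$. Both $\Delta Y$ and $Y\otimes Y$ satisfy the conditions with $\Delta a,\Delta b$ in place of $a,b$. By the same uniqueness argument they are equal.

Equivalently, $Y_PY_Q=Y_{P*Q}$ up to total degree $k+1$, where $*$ is the shuffle product. Ree's theorem states that a series with constant term one has this property exactly when its logarithm is a Lie element (Reutenauer, 1993, Theorem 3.2). Hence $Y(x)\in\exp\mathfrak L$ for real $x$ other than the poles, and $S=\bar S\in\exp\mathfrak L^+$.

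*Part (b).* Right multiplication by $e^{-h(-x)b}$ does not change the coefficient of a word in $W$. So these coefficients are regular at each $\pi_j$. Near $-\pi_j$, write $Y=Ue^{ha}$ with $U$ regular. For $w\in W$,

$$Y_{\bar wa^d}=\sum_{i=0}^dU_{\bar wa^{d-i}}\frac{h^i}{i!},\qquad U_{\bar w}(x)=Y_{\bar w}(x)=Y_w(-x).$$

This gives (1).

*Part (a).* By (1), $Y_{\bar wa}$ and $CY_w$ have the same principal parts. Both vanish at $0$ and are finite at infinity, so

$$Y_{\bar wa}=CY_w .$$

A tree with $J$ edges, oriented away from a root with score $x$, defines a function of $x$ built from $1$ by products and $J$ applications of $C$. For $J\le k+1$, this function is therefore $Y_P$ for some $P\in W_J$ independent of $\mu$.

Conversely, each $Y_w$ with $w\in W_J$ is a fixed linear combination of such functions with at most $J$ edges. To see this, induct on the length and then on the final run. The case of a final run of length one is the last display. For $d\ge2$, the shuffle $(\bar wa^{d-1})*a$ equals $d\,\bar wa^d$ plus words with final run $d-1$.

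Since $Cf(\infty)=\int f\,d\mu$, the value at infinity of a rooted tree function is the product of the moments of its branches, a single vertex having moment $\sum r_j$. Together with $S=\bar S$, this expresses $S$ through the mass and $\Phi_k$. It also expresses through $S$ the mass and the moment of every tree with at most $k$ edges that is oriented away from a root. Other orientations reduce to these by $p(y,x)=1-p(x,y)$.

*Part (c).* Put $\Gamma=YbY^{-1}$. As $Y\in\exp\mathfrak L$, we have $\Gamma=\sum_wY_w\operatorname{ad}_wb$, and only words in $W_k$ contribute. So $\Gamma$ is regular on $(0,\infty)$ and $\gamma=\operatorname{sym}\Gamma$. Also $Y(x)aY(x)^{-1}=\bar\Gamma(-x)$.

Differentiating $Y=Ue^{ha}$ shows that $(\partial_{r_j}Y)Y^{-1}-p(x,\pi_j)\bar\Gamma(-x)$ is regular at every $-\pi_l$. Likewise, $(\partial_{r_j}Y)Y^{-1}-p(-x,\pi_j)\Gamma(x)$ is regular at every $\pi_l$. Comparing principal parts and values at $0$ gives

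$$(\partial_{r_j}Y)Y^{-1}=p(x,\pi_j)\bar\Gamma(\pi_j)+p(-x,\pi_j)\Gamma(\pi_j).$$

Letting $x\to\infty$ gives the first formula. Applied to an atom of weight zero, it shows that the derivative of $S$ in the direction $\delta_y$ is $\gamma(y)S$. By (a), $S$ is a polynomial in integrals of smooth kernels against $\mu$. Hence $\partial_{\pi_j}S$ is $r_j$ times the $y$-derivative of $\gamma(y)S$ at $y=\pi_j$. ∎

### A.7 Proof of Lemma 3

We allow $B=0$, with $\rho_0=0$. If $\phi_B(V)>\rho_B(V)$, some nonzero $Y_P$ vanishes at all the atoms. Adding an atom of weight zero at a point where it does not vanish raises the rank. Thus

$$\rho_{B+1}(V)\ge\min\{\rho_B(V)+1,\ \phi_B(V)\}.\tag{4}$$

First, every $V\subset W_J$ satisfies

$$\rho_B(V)\ge\min\{\dim V,\ B-J\}.\tag{5}$$

This is clear for $J=0$. Since $V_d\subset W_{J-1}$, induction on $J$ and (3) give $\phi_B(V)\ge\min\{\dim V,B-J+1\}$. Then (4) gives (5) by induction on $B$.

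By (4), the lemma follows once we show $\phi_B(V)\ge\min\{\dim V,B+1\}$ for all $B\ge0$.

(a) We may assume $V\ne0$, so $\iota(V)=1$. Each $V_d$ inherits the condition. Induction on $J$ and (3) give

$$\phi_B(V)\ge1+\sum_d\min\{\dim V_d,B\}\ge\min\{\dim V,B+1\}.$$

(b) For $J\le1$, part (a) applies, so let $J\ge2$. Each of $V_1$ and $V_2$ contains a subspace whose leading types are exactly the strings of $0,1,\dots,J-2$ ones. By (a),

$$\rho_B(V_e)\ge\min\{B,J-1\}\qquad(e=1,2).$$

If $\rho_B(V_d)=\dim V_d$ for all $d$, then (3) gives $\phi_B(V)=\dim V$. Otherwise, (5) gives some $d$ with $\rho_B(V_d)\ge\max\{0,B-J+1\}$. Choose $e\in\{1,2\}$ different from $d$. The constant term and the terms $d$ and $e$ in (3) add up to at least $B+1$. ∎

### A.8 Proof of Lemma 4

Let $v_d=\operatorname{ad}_a^db$, and let $I_d$ be the ideal of $\mathfrak L$ generated by $v_d$ and $\bar v_d$. The space $I_d^+$ is spanned by the elements $\operatorname{sym}\operatorname{ad}_wv_d$ over all words $w$. So $P_\xi$ contains no word ending in $a^{d+1}$ exactly when $\xi(I_{d+1}^+)=0$. Therefore

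$$\Lambda_d=\Big\{\sum_{w\in W}\xi(\operatorname{sym}\operatorname{ad}_{\bar w}v_d)\,w\ :\ \xi(I_{d+1}^+)=0\Big\},\qquad \ell_d=\dim(I_d^+/I_{d+1}^+).\tag{6}$$

The quotient $\mathfrak L^+/I_1^+$ is spanned by $a+b$, so $\iota(\Lambda)=1$. The quotient $I_1/I_2$ is spanned by $[a,b]$, which the bar negates, so $\ell_1=0$. Finally, $I_k^+$ is spanned by $\operatorname{sym}v_k$.

*Part (a).* We use the Serre presentation of the positive part of affine $\mathfrak{sl}_2$ (Kac, 1990, Section 7.4 and Theorem 9.11). It says that the Lie algebra with generators $a,b$ and relations $v_3=\bar v_3=0$ is the subalgebra of $\mathfrak{sl}_2[z]$ generated by $a=\mathsf ez$ and $b=\mathsf fz$, where $\mathsf e,\mathsf f$ are the standard nilpotent generators.

Its component of degree $s$ is spanned by $\mathsf ez^s,\mathsf fz^s$ for odd $s$, and by $[\mathsf e,\mathsf f]z^s$ for even $s$. Hence $I_2^+/I_3^+$ has the basis $(\mathsf e+\mathsf f)z^s$ with $s$ odd and $3\le s\le k+1$. We have

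$$\operatorname{ad}_{\mathsf e}^3=\operatorname{ad}_{\mathsf f}^3=0,\qquad \operatorname{ad}_{\mathsf e}^2\mathsf f=-2\mathsf e,\qquad \operatorname{ad}_{\mathsf f}^2\mathsf e=-2\mathsf f.$$

So the dual basis gives, through (6), elements whose leading types are the strings of $(s-3)/2$ twos. This set contains its initial segments.

*A construction for (b) and (c).* Let $E$ be an $\mathcal A$-module graded in degrees $1,\dots,k+1$, on which $v_d$ and $\bar v_d$ act as zero. Let $g\in E$ have degree one and satisfy $bg=0$ and $b^{d-1}ag=0$. Adjoin a vector $\omega$ of degree zero with $a\omega=0$ and $b\omega=g$, and put $\psi(X)=X\omega$.

Expanding the commutators gives $\psi(v_d)=a^dg$ and $\psi(\bar v_d)=-d\,b^{d-1}ag=0$. For $X\in I_d$ and a letter $c$, we have $Xc\omega=0$, so $\psi([c,X])=c\,\psi(X)$. Hence, for every word $w$,

$$\psi(\operatorname{sym}\operatorname{ad}_wv_d)=w\,a^dg .\tag{7}$$

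In both applications, components of degree above $k+1$ are set to zero.

*Part (b).* Let $E_0$ have basis $e_0,e_1,\dots$. For even $i$, put $ae_i=e_{i+1}$ and $be_i=0$. For odd $i$, put $be_i=e_{i+1}$ and $ae_i=0$. Since $a^2=b^2=0$ on $E_0$ and $d\ge3$, the elements $v_d$ and $\bar v_d$ act as zero on $E_0$. They then act as zero on $E=E_0^{\otimes d}$, where the letters act by the Leibniz rule.

Give $g=e_0^{\otimes d}$ degree one. Then

$$bg=b^2ag=0,\qquad a^dg=d!\,e_1^{\otimes d},\qquad a^{d+1}g=0 .$$

By (7), $\psi$ vanishes on $I_{d+1}^+$. Take $j\in\{0,1\}$ and $i\ge j$ with $i+j\le k-d$. Let $\xi(X)$ be the coefficient of $e_{1+i}\otimes e_{1+j}\otimes e_1^{\otimes(d-2)}$ in $\psi(X)$.

The corresponding element of (6) is $d!$ times the shuffle of the two alternating words in $W$ of lengths $i$ and $j$. For $j=0$, its leading type consists of $i$ ones. For $j=1$, it is a two followed by $i-1$ ones. These are all the required types.

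*Part (c).* Let $s_J$ be the dimension of the span of $\{\operatorname{ad}_wv_d:|w|\le J\}$ in $\mathfrak L/I_{d+1}$. By (6), $\ell_d\le s_{k-d}$. In this quotient $v_d\ne0$ and $\operatorname{ad}_av_d=0$. Separating the words by their first letter gives

$$s_J\le1+(s_{J-1}-1)+s_{J-1}=2s_{J-1}.$$

Apply the construction with $d+1$ in place of $d$ to

$$E=(\mathfrak L/I_{d+1})\otimes\mathbb R[z]/(z^2),\qquad g=b .$$

Here $z$ has degree one, the letter $a$ acts as $\operatorname{ad}_a+z$, and the letter $b$ acts as $\operatorname{ad}_b$. Since $z$ is central, $v_{d+1}$ and $\bar v_{d+1}$ act as zero. Also $bg=0$ and $b^dag=-\bar v_{d+1}=0$.

We have $a^{d+1}g=(d+1)zv_d$, so (7) becomes

$$\psi(\operatorname{sym}\operatorname{ad}_wv_{d+1})=(d+1)\,z\operatorname{ad}_wv_d .$$

Thus $\psi$ vanishes on $I_{d+2}^+$ and maps $I_{d+1}^+$ onto a space of dimension $s_{k-d-1}$. It follows that $\ell_d\le s_{k-d}\le2s_{k-d-1}\le2\ell_{d+1}$. ∎
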